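# On the logarithmic limit of polynomial-time low-rank approximation in the Chebyshev norm

Claude

*Autonomous unpublished manuscript*

When one factor of a low-rank approximation is fixed, the other can be chosen optimally in the Chebyshev norm by linear programming. We study how close to the optimum an efficient algorithm can come when both factors are unknown and the rank is part of the input. We prove that, unless P = NP, no polynomial-time algorithm approximates every $n\times n$ matrix with an error within a factor $(2-\varepsilon)\ln n$ of the best one. This holds even when a positive semidefinite matrix of rank $r+1$ is to be approximated with rank $r=\lfloor\sqrt n\rfloor$. For matrices of rank $r+1$ the constant $2$ is sharp, and it becomes $1$ if complex factors are allowed. The same construction shows that $\sqrt{2\ln n}$ is the approximation threshold for the width of a centrally symmetric set of $2n$ points.

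## 1. INTRODUCTION

Many large matrices can be approximated entrywise with low rank even though their singular values decay slowly [1]. The singular value decomposition need not find such approximations, so other algorithms are required.

For a real $n\times n$ matrix $A$ and an integer $r$, the problem is to attain
$$
\mu_r(A)=\inf_{U,V\in\mathbb R^{n\times r}}\|A-UV^T\|_C,\qquad \|X\|_C=\max_{i,j}|x_{ij}|. \tag{1}
$$
We write $\mu_r^{\mathbb C}(A)$ for the same infimum over complex factors.

Morozov, Zamarashkin and Tyrtyshnikov [2] solved this problem when one factor is known. On this basis they built an alternating method for arbitrary rank. In their experiments, with $r=\sqrt n$, the running time is polynomial and different starting points give almost the same error. One would like to know whether this method, or any other efficient one, can be guaranteed to come close to $\mu_r(A)$.

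We say that an algorithm has *ratio* $\alpha(n)$ if, for rational $A$ of any sufficiently large order $n$, it returns factors with error at most $\alpha(n)\mu_r(A)$. In this paper we prove that for every $\varepsilon>0$ it is NP-hard to distinguish between
$$
\mu_r(A)\le 1\qquad\text{and}\qquad \mu_r(A)\ge(2-\varepsilon)\ln n .
$$
In particular, no polynomial-time algorithm has a constant ratio unless P = NP. The hard matrices are positive semidefinite and have rank $r+1$, so the only task is to lower the rank by one. For matrices of rank $r+1$, a known rounding method gives the ratio $2\ln n+O(1)$. The threshold for this class is therefore determined together with its leading constant.

The proof starts from the fact that, for such matrices, $1/\mu_r(A)$ is the maximum of a quadratic form over the set where $n$ linear forms are at most $1$ in modulus. We build these linear forms from an instance of the label cover problem. A perfect labeling gives a unit vector on which none of them exceeds $1$. If there is no good labeling, then on every unit vector they behave like sums of many independent terms, and the largest reaches about $\sqrt{2\ln n}$.

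Section 2 reviews earlier work, and Section 3 collects the tools. In Section 4 we construct a small set of points on which every sum of independent symmetric terms with sufficiently large variances reaches the Gaussian level. Section 5 contains the main theorem and its consequences. The matching algorithm is given in Section 6, and Section 7 sums up.

## 2. EXISTING RESULTS

With one factor fixed, the optimal error in each row is determined by a characteristic set of at most $r+1$ entries and is given by a ratio of determinants [2]. For the full problem (1), the alternance conditions of [2, 3] are necessary conditions and give no bound on the ratio. Cross approximation achieves the ratio $O(r)$ in polynomial time [4, 5]. Hence a lower bound that grows with $n$ is possible only for growing rank.

Gillis and Shitov [6] proved that the exact problem is NP-hard for $r=1$. At the other end, a nonsingular matrix satisfies $\mu_{n-1}(A)=1/\|A^{-1}\|_{\infty\to1}$, as shown by Poljak and Rohn [7]. This norm is NP-hard to approximate within some constant, but it can be approximated within another constant [8]. So neither case gives an unbounded ratio. For entrywise $\ell_p$ norms with $1<p<2$, constant ratios are excluded in [9] under the small set expansion hypothesis.

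The closest results concern the width of a set of $n$ points in Euclidean space, that is, the least distance between two parallel hyperplanes enclosing the set. The semidefinite relaxation of Nemirovski, Roos and Terlaky [10] approximates the width within $O(\sqrt{\ln n})$. Brieden [11] and Varadarajan, Venkatesh, Ye and Zhang [12] excluded the factor $(\ln n)^\gamma$ for some unspecified $\gamma>0$, assuming that NP has no quasi-polynomial algorithms. Through Statement 1 below, their bound carries over to problem (1), although we have not seen this noted. Our result gives the exact exponent and the exact constant, and assumes only P $\ne$ NP.

Two ideas of the proof come from other problems. The contrast between a single sign and a Gaussian sum was used by Guruswami, Raghavendra, Saket and Wu [13] for $\ell_p$ subspace approximation with fixed $p$. Distributing the labels of a vertex among its neighbours is in the spirit of the partition systems in Feige's threshold theorem for set cover [14].

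## 3. PRELIMINARIES

### *3.1. Matrices of rank $r+1$*

We use the following consequence of Borsuk's antipodal theorem. It also applies to complex spaces, regarded as real ones.

**Theorem 1** (Krein, Krasnosel'skii, Milman; see [15, Chapter II]). *Let $\mathcal L$ and $\mathcal L'$ be finite-dimensional subspaces of a normed space, with $\dim\mathcal L>\dim\mathcal L'$. Then there is $y\in\mathcal L$ such that $\|y\|=\operatorname{dist}(y,\mathcal L')=1$.*

The next statement is a matrix form of Brown's formula for the $r$-width of an $(r+1)$-dimensional set [16].

**Statement 1.** *Let $A=PQ^T$, where $P,Q\in\mathbb R^{n\times(r+1)}$ have full column rank. Put*
$$
\rho=\max\{\operatorname{Re}b^*a:\ \|Pa\|_\infty\le1,\ \|Qb\|_\infty\le1\},
$$
*where $a,b$ are real, and let $\rho^{\mathbb C}$ be the same maximum over complex vectors. Then*
$$
\mu_r(A)=1/\rho,\qquad \mu_r^{\mathbb C}(A)=1/\rho^{\mathbb C},\qquad \rho\le\rho^{\mathbb C}\le2\rho .
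$$
*In particular, if $A=PW^{-1}P^T$ with a positive diagonal matrix $W$, then*
$$
1/\mu_r(A)=\max\{b^TWb:\ \|Pb\|_\infty\le1\}. \tag{2}
$$

*Proof.* The argument is the same over both fields. If $b^*a\neq0$, then
$$
X=P\Big(I-\frac{ab^*}{b^*a}\Big)Q^T\quad\text{has rank } r,\qquad 
\|A-X\|_C=\frac{\|Pa\|_\infty\|Qb\|_\infty}{|b^*a|}. \tag{3}
$$
Hence the best error is at most $1/\rho$.

Conversely, let $X$ be any matrix of rank at most $r$. Theorem 1, applied to the ranges of $P$ and $X$, gives a vector $y=Pa$ such that $\|y\|_\infty=1$ and $\|y-Xz\|_\infty\ge1$ for all $z$. By duality,
$$
\min\{\|z\|_1:\ Q^Tz=a\}=\max\{\operatorname{Re}b^*a:\ \|Qb\|_\infty\le1\}\le\rho .
$$
For a minimizer $z$ we have $y=Az$, and so $1\le\|(A-X)z\|_\infty\le\rho\|A-X\|_C$.

Separating real and imaginary parts gives $\rho^{\mathbb C}\le2\rho$. To obtain (2), take $Q=PW^{-1}$, replace $b$ by $Wb$, and apply the Cauchy–Schwarz inequality to $b^TWa$. ∎

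### *3.2. The label cover problem*

**Definition 1.** Let $s$ be a power of two and $[s]=\{1,\dots,s\}$. A *label cover instance of size $s$* is a bipartite multigraph with parts $\mathcal V$ and $\mathcal U$, at most $s$ edges and no isolated vertices. Each edge $e=(v,u)$ carries a map $\pi_e:[s]\to[s]$. A labeling $\ell:\mathcal V\cup\mathcal U\to[s]$ *satisfies* $e$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

**Theorem 2** (Dinur, Steurer [17], building on Moshkovitz, Raz [18]). *For every constant $c>0$, it is NP-hard to distinguish instances of size $s$ with value $1$ from those with value at most $(\ln s)^{-c}$.*

**Note 1.** The normalizations in Definition 1 cost only a polynomial increase in size. An alphabet can be enlarged by duplicating labels. If the maps are only partially defined, one repeats each edge $s$ times and sends the remaining labels to a new label private to each copy. This increases the value by at most $1/s$.

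Let a vector $b_v\in\mathbb R^s$ be attached to each $v\in\mathcal V$. Put
$$
F(b)=\mathbb E_{e=(v,u)}\|b_v\|_2^2,\qquad 
m_u(j)=\frac1{\deg u}\sum_{e=(v,u)}\ \sum_{i:\,\pi_e(i)=j}b_v(i)^2 .
$$
In the first formula the edge is uniformly random. In the second, $u$ is fixed.

**Lemma 1.** *Suppose that the value is at most $\eta$, that $\|b_v\|_2\le1$ for all $v$, and that $F(b)>\sqrt\eta$. Then there is $u\in\mathcal U$ for which $\sigma^2=\sum_jm_u(j)$ satisfies*
$$
\sigma^2\ge F(b)-\sqrt\eta,\qquad \max_jm_u(j)\le\sqrt\eta\,\sigma^2 .
$$

*Proof.* Label each $v$ at random, using label $i$ with probability at least $b_v(i)^2$. Give each $u$ a label that maximizes $m_u(j)$. The expected fraction of satisfied edges is at least $\mathbb E_u\max_jm_u(j)$, where $u$ is the endpoint of a random edge. So this quantity is at most $\eta$, and
$$
\mathbb E_u\Big[\sum_jm_u(j)-\eta^{-1/2}\max_jm_u(j)\Big]\ge F(b)-\sqrt\eta>0 .
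$$
Any $u$ for which the bracket is at least its mean has both properties. ∎

### *3.3. Balanced partitions*

Let $q>s$ be a prime and $k$ a positive integer. Each pair $\alpha,\beta\in\mathbb Z_q$ defines a partition of $[s]$ into the sets
$$
B_t=\{j:\ ((\alpha+\beta j)\bmod q)\equiv t \pmod k\},\qquad t=1,\dots,k. \tag{4}
$$

**Lemma 2.** *Let nonnegative numbers $m(j)$, $j\in[s]$, have sum $\sigma^2>0$ and maximum at most $\gamma\sigma^2$. Let $0<\delta<1$, $q\ge2k/\delta$ and $4k^3\gamma<\delta^2$. Then one of the partitions (4) satisfies $\sum_{j\in B_t}m(j)\ge(1-\delta)\sigma^2/k$ for all $t$.*

*Proof.* For uniformly random $\alpha,\beta$, the residues $\alpha+\beta j$ are uniform and pairwise independent. The weight of $B_t$ therefore has mean at least $(1/k-1/q)\sigma^2\ge(1-\delta/2)\sigma^2/k$. Its variance is at most $\sum_j m(j)^2\le\gamma\sigma^4$. By Chebyshev's inequality, the weight is too small with probability at most $4k^2\gamma/\delta^2<1/k$. It remains to sum over $t$. ∎

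## 4. ON THE PROBLEM OF FINDING LARGE VALUES OF A SUM

Let $\Omega$ be a finite set with $|\Omega|\ge2$, equipped with the uniform measure and an involution $\omega\mapsto-\omega$.

**Definition 2.** Functions $Y_1,\dots,Y_k:\Omega\to\mathbb R$ form an *admissible system* if $Y_t(-\omega)=-Y_t(\omega)$ and $\mathbb EY_t^2\ge1/k$ for all $t$.

We need a single set of $N$ points of $\Omega^k$ on which the sum $\sum_tY_t(\omega_t)$ comes close to $\sqrt{2\ln N}$ for every admissible system. No bound on the functions is assumed, so the central limit theorem does not apply.

### *4.1. Construction of the test set*

Fix $0<\delta<1/3$, and put $L=\lceil2/\delta\rceil$ and $c_\delta=1-\ln(2^\delta-1)$. Choose an integer $R$ so large that the numbers
$$
\theta=\sqrt{2R\ln2},\qquad K=48L(R+2)2^R
$$
satisfy
$$
\theta^2\ge8c_\delta/\delta,\qquad K\le2^{(1+\delta)R}. \tag{5}
$$
Then choose an integer $M\ge\max\{2\theta^4,L\}$. All these constants depend only on $\delta$.

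Let $G\ge M\log_2|\Omega|+2$ be an integer, and put $k=MG$. We regard a point of $\Omega^k$ as $G$ blocks from $\Omega^M$, and let the involution act on a block coordinatewise. Choose a prime $p$ with $|\Omega|^M\le p\le2|\Omega|^M$ and a surjection $\varphi:\mathbb Z_p\to\Omega^M$.

The *test set* $\mathcal T\subset\Omega^k$ consists of all points
$$
\big(\pm\varphi(\alpha+l_1\beta),\ \dots,\ \pm\varphi(\alpha+l_G\beta)\big).
$$
Here $\alpha,\beta\in\mathbb Z_p$ and the signs are arbitrary, while $1\le l_g\le L2^{d_g}$ for some nonnegative integers $d_g$ with
$$
d_1+\dots+d_G\le(R+1)G. \tag{6}
$$
The use of a random arithmetic progression is the two-point sampling of Chor and Goldreich [19]. The numbers $d_g$ let different blocks use different numbers of samples.

Since $p\le2^G$, we have
$$
|\mathcal T|\le p^2\binom{(R+2)G}{G}(2L)^G2^{(R+1)G}\le\big(16eL(R+2)2^R\big)^G\le K^G .
$$
The set can be listed in time polynomial in $K^G$.

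### *4.2. Distribution of the samples between the blocks*

Fix an admissible system. For the $g$-th block define the odd function
$$
Z_g=\sqrt G\sum_{t\in\text{block }g}Y_t(\omega_t)
$$
on $\Omega^M$. For an integer $d\ge1$, let $x_g(d)$ be the largest $x$ with $\mathbb P(Z_g\ge x)\ge2^{-d}$. Put $x_g(0)=0$.

By symmetry $x_g(1)\ge0$, so $x_g$ is nondecreasing. It is constant for $d\ge d_*$, where $d_*=\lceil M\log_2|\Omega|\rceil\le G$.

**Lemma 3.** *For every $g$ and every $\lambda\in[\theta/2,2\theta]$ there is $d\in\{1,\dots,d_*\}$ such that*
$$
x_g(d)\ge(1-\delta)\Big(\frac\lambda2+\frac{d\ln2}{\lambda}\Big).
$$

*Proof.* Since $Y_t$ is odd,
$$
\mathbb Ee^{\lambda\sqrt GY_t}=\mathbb E\cosh(\lambda\sqrt GY_t)\ge1+\frac{\lambda^2}{2M}.
$$
The terms of $Z_g$ are independent, and $\lambda^4\le8M$. Using $\ln(1+x)\ge x-x^2/2$, we get $\mathbb Ee^{\lambda Z_g}\ge e^{\lambda^2/2-1}$.

On the interval $(2^{-d},2^{1-d}]$ the nonincreasing rearrangement of $Z_g$ is at most $x_g(d)$. Hence
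$$
\sum_{d\ge1}2^{-d}e^{\lambda x_g(d)}\ \ge\ e^{\lambda^2/2-1}=\sum_{d\ge1}(2^\delta-1)2^{-\delta d}e^{\lambda^2/2-1}.
$$
For some $d$ the term on the left is at least the term on the right, that is,
$$
\lambda x_g(d)\ge\lambda^2/2-c_\delta+(1-\delta)d\ln2 .
$$
By (5), $c_\delta\le\delta\lambda^2/2$, which gives the required inequality. If $d>d_*$, the inequality remains true with $d_*$ in place of $d$. ∎

**Lemma 4.** *There are integers $d_g\in\{0,\dots,d_*\}$ satisfying (6) such that $\sum_gx_g(d_g)\ge(1-\delta)\theta G$.*

*Proof.* Consider the linear program in the variables $w_{gd}\ge0$, $0\le d\le d_*$:
$$
\sum_{g,d}w_{gd}\,x_g(d)\to\max,\qquad \sum_dw_{gd}=1\ \text{ for all }g,\qquad \sum_{g,d}w_{gd}\,d\le RG .
$$
By duality, its value is
$$
\min_{\zeta\ge0}\ \sum_g\Big[\zeta R+\max_d\big(x_g(d)-\zeta d\big)\Big].
$$
Write $\zeta=(1-\delta)(\ln2)/\lambda$ with $0<\lambda\le\infty$, so that $\zeta R=(1-\delta)\theta^2/(2\lambda)$. Both terms in each bracket are nonnegative. There are three cases.

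1. If $\lambda\le\theta/2$, the first term is at least $(1-\delta)\theta$.
2. If $\lambda\ge2\theta$, Lemma 3 with parameter $2\theta$ shows that the second term is at least $(1-\delta)\theta$.
3. Otherwise, Lemma 3 bounds the bracket from below by $(1-\delta)\big(\theta^2/(2\lambda)+\lambda/2\big)\ge(1-\delta)\theta$.

Thus the value of the program is at least $(1-\delta)\theta G$.

An optimal vertex has at most $G+1$ nonzero coordinates. So for every $g$, with at most one exception, it selects a single index $d_g$. For the exceptional block put $d_g=d_*$. This does not decrease the objective, and $\sum_gd_g\le RG+d_*\le(R+1)G$. ∎

**Theorem 3.** *The test set has at most $K^G$ points, and every admissible system satisfies*
$$
\max_{\omega\in\mathcal T}\ \sum_{t=1}^kY_t(\omega_t)\ge(1-3\delta)\sqrt{2G\ln K}.
$$

*Proof.* Take $d_g$ from Lemma 4 and choose $\alpha,\beta\in\mathbb Z_p$ uniformly at random. If $d_g\ge1$, the set
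$$
S_g=\{z\in\mathbb Z_p:\ Z_g(\varphi(z))\ge x_g(d_g)\}
$$
has density at least $2^{-d_g-1}$. We claim that the points $\alpha+l\beta$, $1\le l\le L2^{d_g}$, all miss $S_g$ with probability at most $\delta$.

If $L2^{d_g}\le p$, these points are uniform and pairwise independent. The number of hits has mean at least $L/2$ and variance at most its mean, so it vanishes with probability at most $2/L\le\delta$. If $L2^{d_g}>p$, the points cover $\mathbb Z_p$ unless $\beta=0$. That event has probability $1/p\le2^{-M}\le\delta$.

For $d_g=0$ we have $|Z_g|\ge x_g(0)$ everywhere. Therefore
$$
\mathbb E\sum_g\ \max_{l\le L2^{d_g}}\big|Z_g(\varphi(\alpha+l\beta))\big|\ge(1-\delta)\sum_gx_g(d_g)\ge(1-\delta)^2\theta G .
$$
Fix $\alpha,\beta$ for which the sum is at least its mean. In each block take the maximizing $l_g$ and the sign that makes $Z_g$ nonnegative. This gives a point of $\mathcal T$ with $\sum_tY_t(\omega_t)\ge(1-\delta)^2\theta\sqrt G$. Finally, (5) gives $\theta\ge(1-\delta)\sqrt{2\ln K}$. ∎

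## 5. ON THE HARDNESS OF THE CHEBYSHEV APPROXIMATION OF MATRICES

### *5.1. The lower bound*

**Theorem 4.** *Let $0<\varepsilon<1$. For rational symmetric positive semidefinite $n\times n$ matrices $A$ of rank $r+1$, where $r=\lfloor\sqrt n\rfloor$, it is NP-hard to distinguish between*
$$
\mu_r(A)\le1\qquad\text{and}\qquad\mu_r(A)\ge(2-\varepsilon)\ln n .
$$
*It is also NP-hard to distinguish between $\mu_r^{\mathbb C}(A)\le1$ and $\mu_r^{\mathbb C}(A)\ge(1-\varepsilon)\ln n$.*

*Proof.* By Statement 1, $\mu_r(A)/2\le\mu_r^{\mathbb C}(A)\le\mu_r(A)$. So it suffices to treat the real case.

*Parameters.* Choose $0<\delta<1/3$ so small that
$$
\kappa:=\frac{2(1-3\delta)^2(1-\delta)}{1+\delta}>2-\varepsilon ,
$$
and take $M$ and $K$ from Section 4.1. By Theorem 2, we may start from a label cover instance of size $s$ whose value is either $1$ or at most $\eta=(\ln s)^{-8}$. Instances of bounded size can be solved directly, so we assume that $s$ is large.

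Put $G=C_0\log_2s$, where the integer constant $C_0$ is so large that
$$
G\ge M\log_2(2s^2)+2,\qquad K^{\delta G}\ge10s^3 .
$$
Let $k=MG$, $n=10s^3K^G$ and $r=\lfloor\sqrt n\rfloor$. Then $n$ is polynomial in $s$, $r\ge s^2$, and
$$
\ln n\le(1+\delta)G\ln K. \tag{7}
$$
Fix a prime $q$ with $s<q\le2s$.

*The matrix.* We introduce two families of linear forms in the variables $b_v(i)$, where $v\in\mathcal V$ and $i\in[s]$. Let $H$ be the Sylvester–Hadamard matrix of order $s$. The first family is
$$
\sum_i\chi(i)b_v(i),\qquad v\in\mathcal V,\quad\chi\text{ a row of }H. \tag{8}
$$

For $u\in\mathcal U$, let $\Omega_u$ be the set of pairs $(e,\chi)$, where $e=(v,u)$ is an edge at $u$ and $\chi$ is a row of $H$ or of $-H$. Put $-(e,\chi)=(e,-\chi)$. Since $2\le|\Omega_u|\le2s^2$, Section 4.1 provides a test set $\mathcal T_u\subset\Omega_u^k$. For $B\subset[s]$ put
$$
Y_B(e,\chi)=\sum_{i:\ \pi_e(i)\in B}\chi(i)b_v(i).
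$$
For fixed $b$ this is an odd function on $\Omega_u$. The columns of $H$ are orthogonal, so
$$
\mathbb EY_B^2=\sum_{j\in B}m_u(j). \tag{9}
$$
The second family is
$$
Y_{B_1}(\omega_1)+\dots+Y_{B_k}(\omega_k), \tag{10}
$$
where $u\in\mathcal U$, $(B_1,\dots,B_k)$ is one of the $q^2$ partitions (4), and $\omega\in\mathcal T_u$.

So far there are at most $s^2$ variables and at most $s^2+4s^3K^G\le n/2$ forms. Add auxiliary variables to bring the number of variables to $r+1$, and take each of them as one more form. Then add zero forms to bring the number of forms to $n$.

Let $P\in\mathbb Z^{n\times(r+1)}$ be the matrix of all the forms. It has full column rank because of (8) and the auxiliary forms. Let $W$ be diagonal, with entry $\deg v/(\text{number of edges})$ for each variable $b_v(i)$ and entry $1/n$ for each auxiliary variable. Put
$$
A=PW^{-1}P^T .
$$
This matrix is positive semidefinite, has rank $r+1$, and is computed in polynomial time. For $\|Pb\|_\infty\le1$ we have
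$$
F(b)\le b^TWb\le F(b)+n^{-1/2}. \tag{11}
$$

*The case of value $1$.* Let $\ell$ satisfy all edges. Let $b_v$ be the coordinate vector with index $\ell(v)$, and set the auxiliary variables to zero. Every form (8) equals $\pm1$.

For any $(e,\chi)\in\Omega_u$, the number $Y_B(e,\chi)$ equals $\pm1$ if $\ell(u)\in B$ and vanishes otherwise. So exactly one term of (10) is nonzero, and every form (10) equals $\pm1$. Since $F(b)=1$, formula (2) gives $\mu_r(A)\le1$.

*The case of value at most $\eta$.* Let $\|Pb\|_\infty\le1$. Averaging the squares of the forms (8) gives $\|b_v\|_2\le1$ for all $v$. Suppose that $F(b)>\sqrt\eta$, and take $u$ and $\sigma^2$ from Lemma 1.

Since $k=O(\ln s)$ and $\sqrt\eta=(\ln s)^{-4}$, Lemma 2 applies with $\gamma=\sqrt\eta$ for large $s$. Together with (9), it gives a partition (4) for which the functions
$$
Y_{B_t}\big/\big(\sigma\sqrt{1-\delta}\big),\qquad t=1,\dots,k,
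$$
form an admissible system on $\Omega_u$. All forms (10) are at most $1$, so Theorem 3 and (7) yield
$$
1\ge(1-\delta)\sigma^2(1-3\delta)^2\cdot2G\ln K\ge\kappa\sigma^2\ln n .
$$
Thus $F(b)\le1/(\kappa\ln n)+\sqrt\eta$. This bound is also true when $F(b)\le\sqrt\eta$. By (2) and (11),
$$
\frac1{\mu_r(A)}\le\frac1{\kappa\ln n}+(\ln s)^{-4}+n^{-1/2}\le\frac1{(2-\varepsilon)\ln n}
$$
for large $s$, because $\kappa>2-\varepsilon$ and $\ln n=O(\ln s)$. ∎

**Note 2.** The error of any proposed pair of factors is easy to evaluate. Applying Theorem 4 with $\varepsilon/2$, we see that a polynomial-time algorithm with ratio $(2-\varepsilon)\ln n$ would imply P = NP. A randomized one would imply NP $\subset$ BPP. This covers alternating minimization with any initialization and any number of restarts, as long as the total time is polynomial.

### *5.2. Consequences*

The difficulty persists if the algorithm may use a slightly larger rank, or if the singular values lie in $[1,2]$, as in the experiments of [2]. It also affects optimality criteria. With one factor fixed, a characteristic set certifies the exact error. With both factors free, short certificates cannot even give its order of magnitude, unless NP = coNP.

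**Theorem 5.** *Let $0<\varepsilon<1$, and let $r$ be part of the input.*

1. *For each fixed integer $h\ge0$, it is NP-hard to find a real matrix $X$ of rank at most $r+h$ with $\|A-X\|_C\le\frac{2-\varepsilon}{h+1}\,(\ln n)\,\mu_r(A)$.*
2. *For some $c>0$, the ratio $c\ln n$ is NP-hard to achieve on matrices all of whose singular values lie in $[1,2]$.*
3. *Suppose that a polynomial-time procedure checks certificates of polynomial length for inequalities $\mu_r(A)\ge\nu$ and never accepts a false inequality. Suppose also that, for all $r$ and all $A$ of large order, it accepts some certificate with $\nu\ge\mu_r(A)/((2-\varepsilon)\ln n)$. Then* NP = coNP.

*Proof.* Let $A$ be the matrix from the proof of Theorem 4, built with $\varepsilon/2$ in place of $\varepsilon$.

1. Let $A'$ be block diagonal with $h+1$ copies of $A$, and put $r'=(h+1)r$. If $\mu_r(A)\le1$, then $\mu_{r'}(A')\le1$. On the other hand, $A'$ has rank $r'+h+1$, and the maximum in (2) is additive over the blocks. Hence $\mu_{r'+h}(A')=\mu_r(A)/(h+1)$. The logarithm of the order changes only by a constant, so the error of $X$ distinguishes the two cases.

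2. The number $t=\operatorname{tr}A\ge\|A\|_2$ is bounded by a polynomial in $n$. Let $n'$ be the least power of four with $n'\ge\max\{n,9t^2\}$. Pad $A$ with zeros to order $n'$ and add $3tH'/\sqrt{n'}$, where $H'$ is the Sylvester–Hadamard matrix of that order. The singular values of the sum lie in $[2t,4t]$. Each entry has changed by at most $1$, and hence so has $\mu_r$. It remains to divide by $2t$ and to note that $\ln n'=O(\ln n)$.

3. A certificate with $\nu>1$ exists exactly in the second case of Theorem 4. This gives short certificates for the negative instances of an NP-complete problem. ∎

## 6. A MATCHING ALGORITHM FOR MATRICES OF RANK $r+1$

The constants in Theorem 4 cannot be increased for the class of matrices considered there. To show this, we apply the relaxation and sign rounding of [10] to Statement 1. The method is not new; we include the argument to exhibit the constants.

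**Theorem 6.** *For rational $n\times n$ matrices of rank $r+1$, there is a deterministic polynomial-time algorithm with ratio $2\ln n+5$. With complex factors, the error $(1+o(1))(\ln n)\,\mu_r^{\mathbb C}(A)$ can be achieved in polynomial time.*

*Proof.* Write $A=PQ^T$ as in Statement 1. Maximize $\sum_tb_t^Ta_t$ over real vectors $a_t,b_t$, $t=1,\dots,2r+2$, subject to
$$
\sum_t(Pa_t)_i^2\le1,\qquad\sum_t(Qb_t)_i^2\le1,\qquad i=1,\dots,n .
$$
This is a semidefinite program in the matrix $\sum_t\binom{a_t}{b_t}\binom{a_t}{b_t}^T$. Taking the real and imaginary parts of a complex solution shows that its value $\tau$ satisfies $\tau\ge\rho^{\mathbb C}\ge\rho$.

Let $\lambda=\sqrt{2\ln n}\ge1$, and for $y\in\mathbb R^n$ put
$$
\Psi(y)=\lambda^2+4e^{-\lambda^2}\sum_i\cosh\lambda y_i .
$$
Then $\|y\|_\infty^2\le\Psi(y)$. Indeed, if $|y_i|=\lambda+x$ with $x\ge0$, then
$$
2\lambda x+x^2\le2e^{\lambda x}\le4e^{-\lambda^2}\cosh\lambda y_i .
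$$

Take independent random signs $\xi_t$, and put $a=\sum_t\xi_ta_t$ and $b=\sum_t\xi_tb_t$. Then $\mathbb E\,b^Ta=\tau$. Also $\mathbb E\cosh\lambda(Pa)_i\le e^{\lambda^2/2}$, and the same bound holds for $Qb$. So $\mathbb E\Psi(Pa)$ and $\mathbb E\Psi(Qb)$ are at most $\Lambda=2\ln n+4$, and
$$
\Phi=b^Ta-\frac{\tau}{2\Lambda}\big(\Psi(Pa)+\Psi(Qb)\big)
$$
has nonnegative mean.

The conditional means of $\Phi$ are explicit, since $\mathbb E\cosh(y_0+\sum_t\xi_ty_t)=\cosh y_0\prod_t\cosh y_t$. We can therefore fix the signs one at a time and finish with $\Phi\ge0$. Then $b^Ta>0$ and $b^Ta\ge(\tau/\Lambda)\|Pa\|_\infty\|Qb\|_\infty$. The matrix (3) has error at most $\Lambda/\tau\le\Lambda\mu_r(A)$.

The feasible set of the program contains a ball and lies in a ball, both of polynomial bit size. Computing with polynomially many digits therefore increases the ratio by less than $1$. The rank in (3) is exactly $r$ for rounded vectors as well.

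In the complex case use $\xi_t=(\xi_t'+\mathrm i\xi_t'')/\sqrt2$, with independent signs $\xi_t',\xi_t''$, and replace $b^Ta$ by $\operatorname{Re}b^*a$. Put $J=\lceil\ln n\rceil+1$ and apply $\Psi$, with $nJ$ in place of $n$, to the numbers
$$
\sqrt2\operatorname{Re}\big(e^{\pi\mathrm il/J}(Pa)_i\big),\qquad l=1,\dots,J,\quad i=1,\dots,n,
$$
and likewise for $Qb$. Each of these numbers is a sum of independent signs whose squared coefficients add up to at most $1$. Their largest modulus is at least $\sqrt2\cos(\pi/2J)\|Pa\|_\infty$. The same argument gives the ratio $(\ln(nJ)+2)/\cos^2(\pi/2J)=(1+o(1))\ln n$. ∎

The two bounds also close the gap between [10] and [11, 12].

**Theorem 7.** *The width of a centrally symmetric set of at most $2n$ rational points, in a dimension that is part of the input, can be approximated in polynomial time within $\sqrt{2\ln n+5}$. For every $0<\varepsilon<1$, approximating it within $\sqrt{(2-\varepsilon)\ln n}$ is NP-hard.*

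*Proof.* Let the set consist of the rows of $P$ and their negatives. If $P$ does not have full column rank, the width is zero. Otherwise let $r+1$ be the number of columns. By (2), the width equals
$$
2\min_{\|b\|_2=1}\|Pb\|_\infty=2\sqrt{\mu_r(PP^T)}.
$$
The first assertion now follows from Theorem 6. For the second, use the rows of $PW^{-1/2}$ from the proof of Theorem 4, built with $\varepsilon/2$. Rounding the diagonal of $W^{-1/2}$ to rational numbers with relative error $1/n$ changes the width by a factor $1+O(1/n)$. ∎

## 7. CONCLUSION

We have shown that, unless P = NP, every polynomial-time method for Chebyshev approximation of arbitrary rank loses a factor of at least $(2-o(1))\ln n$ on some matrices. The loss occurs already when the rank of a positive semidefinite matrix is lowered by one. For lowering the rank of a real matrix by one, the threshold is exactly $2\ln n$ with real factors and $\ln n$ with complex factors, up to lower-order terms.

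The matching upper bound is proved here only for matrices of rank $r+1$. The lower bound concerns the worst case, so it is consistent with the good behaviour of the alternating method on random matrices observed in [2]. It shows that a constant-factor guarantee for such a method, in polynomial time and for arbitrary rank, must rest on additional assumptions about the matrix.
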